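# Completeness of Measured Quantum Umlaut Information with Two States and an Ancilla

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measured quantum umlaut information $U^M$ cannot increase under local channels, and Kim, Ji and Jeong proposed its revivals as a test for memory effects. We show that, in finite dimensions, an idle ancilla makes this test complete. If a channel $\mathcal M$ with $r$-dimensional output is not a post-processing of a channel $\mathcal N$, then two equiprobable states of the input and an ancilla of dimension $r(r+2)$ have larger $U^M$ after $\mathcal M$ than after $\mathcal N$. No invertibility is assumed, so a single two-state quantity characterizes completely positive (CP) divisibility. The trace norm does not have this property. We construct a dynamics that is not CP-divisible although it contracts the trace norm of Hermitian operators monotonically with every ancilla, which answers a question of Chruściński, Rivas and Størmer. With more classical labels, ancilla dimension $r+1$ suffices for $U^M$, and $r-1$ does not in general. The test is incomplete without an ancilla, even with a quantum reference. With the Umegaki umlaut information in place of $U^M$, it is incomplete for every ancilla.

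## I. Introduction

A noisy process without memory can only lose information as time passes. For a family of quantum channels $\Lambda_t$, this is expressed by CP-divisibility: whenever $s\le t$, some channel converts $\Lambda_s$ into $\Lambda_t$. An increase of any quantity that obeys data processing rules out such a channel. A quantity gives a complete test if every failure of divisibility produces an increase for some initial preparation.

Girardi et al. introduced the quantum umlaut information $U$, which measures correlations by a reversed relative entropy [2]. Kim, Ji and Jeong replaced the Umegaki relative entropy by the measured relative entropy $D_M$ and obtained [1]

$$U^M(A;B)_\rho=\min_{\sigma_B}D_M(\rho_A\otimes\sigma_B\Vert\rho_{AB}).\tag{1.1}$$

They proved that $U^M$ is monotone under local channels and built an estimator for it. They also suggested detecting memory effects through its revivals. Here we ask how far that monotonicity theorem, and the test based on it, can be strengthened.

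The standard test uses the trace distance of two states [3]. With an ancilla, the trace norm is complete for invertible dynamics [4,5], for image non-increasing dynamics [6], and for qubits [7]. Entanglement negativity inherits these results in a tripartite setting [8]. Chruściński, Rivas and Størmer left the general case open [6]. Rivas later found a counterexample to the analogous statement without an ancilla, which concerns positive divisibility [9]. The criteria of Buscemi and of Buscemi and Datta hold for arbitrary channels, but they use conditional min-entropies or ensembles with an unrestricted number of states [10,11].

We show that two states suffice for $U^M$. For two equiprobable classical labels, Eq. (1.1) becomes

$$U^M(\rho_+,\rho_-)=\min_\sigma\tfrac12\big[D_M(\sigma\Vert\rho_+)+D_M(\sigma\Vert\rho_-)\big].\tag{1.2}$$

This is half of a barycentric Rényi divergence of order $1/2$ in the sense of Ref. [12]. With an ancilla, it detects every failure of divisibility in finite dimensions. Two is the least possible number of states, and we know of no earlier two-state quantity with this property. We also prove that the trace norm and $U$ both lack it, whatever the ancilla.

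The reason is the minimization over $\sigma$, which is the generator in the estimator of Ref. [1]. For a full-rank target, the minimizer for $U$ always has full rank. The minimizer for $U^M$ can be singular, so the constraint $\sigma\succeq0$ can become active. We use this constraint to encode semidefinite programs.

Section II fixes notation and proves an estimate for $D_M$. Section III establishes completeness, Section IV gives the lower bounds and counterexamples, and Section V states what remains open. The longer proofs are in the appendices.

## II. Theoretical foundations

### A. Measured quantum umlaut information

We work in finite dimensions with natural logarithms. The maximally mixed state of $S$ is $\pi_S$, and identity maps on other tensor factors are omitted.

The measured relative entropy $D_M(\tau\Vert\omega)$ is the supremum over POVMs of the Kullback–Leibler divergence between the outcome distributions. It satisfies [13]

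$$D_M(\tau\Vert\omega)=\sup_{V\succ0}\big\{\operatorname{Tr}\tau\log V-\log\operatorname{Tr}\omega V\big\}.\tag{2.1}$$

For a classical–quantum (CQ) channel $\mathcal W:x\mapsto\rho_x$ with input distribution $p$, the label–output state and the channel have the values [1]

$$U^M(p,\mathcal W)=\min_\sigma\sum_xp_xD_M(\sigma\Vert\rho_x),\qquad U^M(\mathcal W)=\sup_pU^M(p,\mathcal W).\tag{2.2}$$

We write $u$ for the uniform distribution.

The quantity $U$ is defined by Eq. (1.1) with the Umegaki relative entropy. For $\rho_{AB}\succ0$ it equals [2]

$$U(A;B)_\rho=-S(\rho_A)-\log\operatorname{Tr}\exp\operatorname{Tr}_A\big[(\rho_A\otimes I)\log\rho_{AB}\big].\tag{2.3}$$

Both $U$ and $U^M$ are nonincreasing under local channels [1,2].

### B. Comparison of channels

**Definition II.1 (Degradations and probes).** A channel $\mathcal M:S\to B'$ is a *degradation* of $\mathcal N:S\to B$ if $\mathcal M=\mathcal E\circ\mathcal N$ for some channel $\mathcal E$. A family $\Lambda_t$ is *CP-divisible* if $\Lambda_t$ is a degradation of $\Lambda_s$ for all $s\le t$. A *probe* is a CQ channel $\mathcal W$ with outputs on $CS$, where the ancilla $C$ is idle.

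If $\mathcal M$ is a degradation of $\mathcal N$, monotonicity gives

$$U^M(p,\mathcal M\circ\mathcal W)\le U^M(p,\mathcal N\circ\mathcal W)\tag{2.4}$$

for every probe and every $p$. Our aim is the converse.

### C. A two-sided estimate for measured relative entropy

For Hermitian $H$, put $W=e^H$ and

$$\mathcal T_H(Y)=\int_0^\infty\frac{W^{1/2}}{W+t}\,Y\,\frac{W^{1/2}}{W+t}\,dt.$$

In an eigenbasis of $H$, this map multiplies the $(i,j)$ entry by $\kappa(h_i-h_j)$, where $\kappa(x)=(x/2)/\sinh(x/2)$ and $\kappa(0)=1$. It is therefore a self-adjoint unital channel. It is invertible as a linear map, and $\mathcal T_{-H}=\mathcal T_H$.

For a state $\xi$, define the filtered state

$$\rho[H,\xi]=\frac{e^{-H/2}\,\xi\,e^{-H/2}}{z},\qquad z=\operatorname{Tr}\xi e^{-H}.$$

If $H$ acts only on $C$, every channel $\mathcal K$ on $S$ satisfies $\mathcal K(\rho[H,\xi])=\rho[H,\mathcal K(\xi)]$, with the same $z$.

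**Lemma II.2 (Two-sided estimate).** *For all states $\sigma$ and $\xi$,*

$$D_M(\sigma\Vert\rho[H,\xi])\ \ge\ \operatorname{Tr}\sigma H+\log z+\tfrac18\Vert\mathcal T_H(\sigma)-\xi\Vert_1^2.\tag{2.5}$$

*If $\mathcal T_H(\sigma)\preceq c\,\xi$, then also*

$$D_M(\sigma\Vert\rho[H,\xi])\ \le\ \operatorname{Tr}\sigma H+\log z+\log c.\tag{2.6}$$

*Proof.* Write $V=W^{1/2}(I+Y)W^{1/2}$ with $Y\succ-I$. The resolvent identity gives $\log V=H+\mathcal T_H(Y)-E$, where

$$E=\int_0^\infty(W+t)^{-1}(V-W)(V+t)^{-1}(V-W)(W+t)^{-1}dt\succeq0.$$

The objective in Eq. (2.1) thus equals

$$\operatorname{Tr}\sigma H+\log z+\operatorname{Tr}[\mathcal T_H(\sigma)Y]-\operatorname{Tr}\sigma E-\log(1+\operatorname{Tr}\xi Y).$$

For the upper bound, rescale $V$ so that $\operatorname{Tr}\xi(I+Y)=1/c$. This does not change the objective, and it gives $\operatorname{Tr}[\mathcal T_H(\sigma)Y]\le c\operatorname{Tr}\xi(I+Y)-1=0$.

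For the lower bound, let $x=\Vert\mathcal T_H(\sigma)-\xi\Vert_1\le2$ and take $Y=\frac x4\operatorname{sgn}(\mathcal T_H(\sigma)-\xi)$. Then $V\succeq W/2$, so $W^{1/2}(V+t)^{-1}W^{1/2}\preceq2I$. Hence $E\preceq2\mathcal T_H(Y^2)\preceq(x^2/8)I$. Since $\log(1+y)\le y$, the last three terms of the objective sum to at least $x^2/4-x^2/8$. ∎

The upper bound is a form of the tangent argument in Appendix C of Ref. [1].

## III. Completeness of measured quantum umlaut information

### A. Invertible channels

When $\mathcal N$ is invertible, one explicit probe tests all channels $\mathcal M$ at once. The idea of adding one ancilla level and pulling a maximally entangled state back through $\mathcal N^{-1}$ comes from Bylicka, Johansson and Acín [5].

**Proposition III.1 (Exact two-state witness).** *Let $\mathcal N$ be a channel on $S=\mathbb C^d$, $d\ge2$, that is invertible as a linear map. Let $\Phi$ be a maximally entangled state of two $d$-dimensional systems. There are full-rank states $\rho_\pm$ on $\mathbb C^{d+1}\otimes S$, and constants $z_d,c_d>0$ depending only on $d$, such that every channel $\mathcal M$ with input $S$ satisfies the following.*

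1. *If $\mathcal M$ is a degradation of $\mathcal N$, then $U^M(\mathcal M(\rho_+),\mathcal M(\rho_-))=\log z_d$.*
2. *Otherwise the negative part of $\mathcal M\mathcal N^{-1}(\Phi)$ has trace $\nu>0$, and*

$$U^M(\mathcal M(\rho_+),\mathcal M(\rho_-))\ge\log z_d+\frac{c_d\,\nu^2}{\Vert\mathcal N^{-1}(\Phi)\Vert_1^2}.$$

*Proof.* On $C=\mathbb C^{d+1}$, let $G=\operatorname{diag}(-d/2,-d/2+1,\dots,d/2)$, and let $\phi$ be the projector onto the uniform superposition. The functions $t\mapsto(w+t)^{-1}$ are linearly independent for distinct $w>0$. Hence $\mathcal T_G(\phi)$ has least eigenvalue $\gamma>0$.

Place $\Phi$ on $(\ker\phi)\otimes S$ and define

$$J=(1-\varepsilon)\,\phi\otimes\pi_S+\varepsilon\,\mathcal N^{-1}(\Phi),\qquad\varepsilon=\frac{\gamma}{2d\,\Vert\mathcal N^{-1}(\Phi)\Vert_1}<\frac12.$$

The operator $J$ has trace one but need not be positive. However, $\xi=\mathcal T_G(J)$ is a full-rank state, because $\mathcal T_G$ contracts the operator norm and $(1-\varepsilon)\gamma/d>\gamma/(2d)$.

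Set $\rho_\pm=\rho[\pm G,\xi]$. The marginal $J_C=(1-\varepsilon)\phi+\varepsilon(I-\phi)/d$ has constant diagonal. Thus $\operatorname{Tr}J_CG=0$, and both normalizations equal $z_d=\operatorname{Tr}e^G/(d+1)$.

Averaging Eq. (2.5) over the two signs gives

$$U^M(\mathcal M(\rho_+),\mathcal M(\rho_-))\ge\log z_d+\tfrac18\min_\sigma\Vert\mathcal T_G(\sigma-\mathcal M(J))\Vert_1^2.\tag{3.1}$$

The operator $\mathcal M(J)$ is the direct sum of $(1-\varepsilon)\phi\otimes\mathcal M(\pi_S)$ and $\varepsilon\,\mathcal M\mathcal N^{-1}(\Phi)$. By Choi's theorem, it is a state exactly when $\mathcal M\mathcal N^{-1}$ is a channel. In that case Eq. (2.6), with $\sigma=\mathcal M(J)$ and $c=1$, proves the first claim.

Otherwise, every state $\sigma$ satisfies $\Vert\sigma-\mathcal M(J)\Vert_1\ge2\varepsilon\nu$. Equation (3.1) then gives the second claim with $c_d=\gamma^2/(8d^2\Vert\mathcal T_G^{-1}\Vert_\diamond^2)$. ∎

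For $\mathcal M=\mathcal N$, the proof shows that the unique optimal generator is $\mathcal N(J)$. It has rank $d+1$ in dimension $d(d+1)$, although both target states have full rank.

### B. Arbitrary channels

Without an inverse, there is no single intermediate map whose positivity could be tested. We instead let the generator solve a semidefinite program that separates the two channels.

**Theorem III.2 (Converse to data processing).** *Let $\mathcal N:S\to B$ and $\mathcal M:S\to B'$ be channels, and let $r=\dim B'$. If $\mathcal M$ is not a degradation of $\mathcal N$, there is a probe $\mathcal W$ with*

$$U^M(\mathcal N\circ\mathcal W)<U^M(u,\mathcal M\circ\mathcal W).\tag{3.2}$$

*Its outputs have full rank and are separable between $C$ and $S$. It can be chosen with either*

1. *two labels and $\dim C=r(r+2)$, or*
2. *$2r(r+2)$ labels and $\dim C=r+1$.*

*Proof sketch.* Use filtered states with $H_\pm=\pm LG+\delta K$, where $G$ has simple spectrum. The terms $\pm LG$ cancel in the average over labels. As $L\to\infty$, the maps $\mathcal T_{H_\pm}$ tend to the dephasing in the eigenbasis of $G$. For small $\delta$, Lemma II.2 then forces the generator to minimize $\operatorname{Tr}K\sigma$ with prescribed diagonal blocks. Programs of this kind can express conditional min-entropy, which characterizes degradation. Appendix A contains the complete argument. ∎

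Equation (3.2) gives a strict increase both for the uniform input and for the input-optimized quantity $U^M(\mathcal W)$. So the monotonicity theorem of Ref. [1], applied to all probes, extends to no further pair of channels.

**Corollary III.3 (Divisibility from two states).** *A family of channels $\Lambda_t$ on $\mathbb C^d$, invertible or not, is CP-divisible if and only if*

$$t\longmapsto U^M(\Lambda_t(\rho_+),\Lambda_t(\rho_-))$$

*is nonincreasing for all states $\rho_\pm$ on $\mathbb C^{d(d+2)}\otimes\mathbb C^d$.*

*Proof.* Apply Eq. (2.4) and Theorem III.2(1) to each pair $\Lambda_s,\Lambda_t$ with $s\le t$. ∎

## IV. Limits of revival tests

### A. Ancilla size and the Umegaki quantity

One example shows that both the ancilla and the measured relative entropy are needed. On $S=\mathbb C^d$, let

$$\Theta_s(Y)=sY+(1-s)\operatorname{Tr}(Y)\,\pi_S.$$

These maps satisfy $\Theta_s\Theta_{s'}=\Theta_{ss'}$, and $\Theta_s$ is a channel exactly when $-1/(d^2-1)\le s\le1$.

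**Theorem IV.1 (An undetected pair).** *Let $d\ge2$, $\varepsilon=1/d^2$ and $\lambda=1/(d^2-d)$. The channel $\mathcal M=\Theta_{-\lambda\varepsilon}$ is not a degradation of $\mathcal N=\Theta_\varepsilon$. Nevertheless:*

1. *$U^M(A;S)_{\mathcal M(\rho)}\le U^M(A;S)_{\mathcal N(\rho)}$ for every state $\rho_{AS}$.*
2. *Equation (2.4) holds for every $p$ and every probe with $\dim C\le d-1$.*
3. *$U(A;CS)_{\mathcal M(\rho)}\le U(A;CS)_{\mathcal N(\rho)}$ for every state $\rho_{ACS}$, with no bound on $\dim A$ or $\dim C$.*

*Proof sketch.* The intermediate map $\Theta_{-\lambda}$ is $(d-1)$-positive but not completely positive, which gives the second claim. The first follows by comparing the outcome distributions of each POVM. For the third, Eq. (2.3) extends analytically along the line $\Theta_s(\rho)$, and this controls its values on both sides of $s=0$. Appendix B contains the details. ∎

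The first claim shows that the test as proposed in Ref. [1] is incomplete. By the second claim and Theorem III.2(2), the least ancilla dimension for which classically labelled probes are complete is $r$ or $r+1$. By the third, every revival of $U^M$ for this pair comes with a strict decrease of the intrinsic gap $U-U^M$, whenever the values are finite.

### B. The trace norm

We next show that Corollary III.3 fails for the trace norm, even with unequal priors and arbitrary ancillas. The example is classical. Its inputs are the pairs $(j,x)\in\{1,2,3\}\times\{\pm1\}$. Put $q=1/220$ and $g=11/10$, and define

$$\begin{gathered}\mathcal N(s\,|\,j,x)=\frac q8(1+xs_j)\quad\text{for }s\in\{\pm1\}^3,\qquad\mathcal N(\perp|\,j,x)=1-q,\\ \mathcal M(i,y\,|\,j,x)=\frac16(1+gq\,xy\,\delta_{ij})\quad\text{for }(i,y)\in\{1,2,3\}\times\{\pm1\}.\end{gathered}\tag{4.1}$$

As quantum channels, both begin by measuring the input in its standard basis.

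**Theorem IV.2 (Incompleteness of the trace norm).** *In Eq. (4.1), $\mathcal M$ is not a degradation of $\mathcal N$. Yet*

$$\Vert\mathcal M(Z)\Vert_1\le\Vert\mathcal N(Z)\Vert_1$$

*for every ancilla $C$ and every Hermitian $Z$ on $CS$.*

*Proof sketch.* A degrading map must distribute its probability among the three coordinates, which forces $g\le1$. A trace-norm test is less constrained: one Hermitian contraction depending on $s$ can carry three given observables, each with weight $2/(3\sqrt3)>1/3$. Appendix C turns this gain into the stated inequality. ∎

**Corollary IV.3 (Contractivity without divisibility).** *There is a smooth family of channels $\Lambda_t$ on $\mathbb C^{21}$, with $\Lambda_0=\mathrm{id}$, that is not CP-divisible, although $\Vert\Lambda_t(Z)\Vert_1$ is nonincreasing for every ancilla and every Hermitian $Z$.*

*Proof.* Use the space $S\oplus B\oplus B'$, of dimension $6+9+6$. Let $\mathcal F$ be a channel from this space into $S$ that acts as the identity on $S$. Interpolate linearly through $\mathrm{id}$, $\mathcal F$, $\mathcal N\mathcal F$ and $\mathcal M\mathcal F$, and keep the family constant afterwards.

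The first segment is CP-divisible because $\mathcal F^2=\mathcal F$. On each later segment, the two endpoint channels have orthogonal output spaces. The trace norm is therefore affine in time there, and it is nonincreasing by contractivity of $\mathcal N$ and Theorem IV.2.

CP-divisibility would make $\mathcal M$ a degradation of $\mathcal N$, which it is not. A monotone change of time that is flat at the junctions makes the family smooth. ∎

This gives a negative answer to the question in the conclusions of Ref. [6]. By Corollary III.3, the same dynamics is detected by two-state $U^M$.

## V. Concluding remarks

With an idle ancilla, the monotonicity of $U^M$ characterizes degradation of finite-dimensional channels, and two equiprobable states suffice. Neither the trace norm nor the Umegaki umlaut information has this property. The measured quantity was introduced as an accessible approximation to $U$, but it detects memory effects that $U$ misses.

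These results concern exact values, and we make no claim about the number of copies needed to observe a revival. The probes of Theorem III.2 depend on both channels and may be poorly conditioned. Only Proposition III.1 bounds the size of the revival.

We have not decided between ancilla dimensions $r$ and $r+1$ for classical labels. With exactly two labels and arbitrary channels, our bounds are $r$ and $r(r+2)$. With a quantum reference, our lower bound says only that some ancilla is necessary.

## References

[1] B. Kim, D. Ji and K. Jeong, *Estimation of quantum umlaut information*, arXiv:2610.41282.

[2] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami, *Quantum umlaut information*, arXiv:2503.21479.

[3] H.-P. Breuer, E.-M. Laine and J. Piilo, Phys. Rev. Lett. **103**, 210401 (2009).

[4] D. Chruściński, A. Kossakowski and Á. Rivas, Phys. Rev. A **83**, 052128 (2011).

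[5] B. Bylicka, M. Johansson and A. Acín, Phys. Rev. Lett. **118**, 120501 (2017).

[6] D. Chruściński, Á. Rivas and E. Størmer, Phys. Rev. Lett. **121**, 080407 (2018).

[7] S. Chakraborty and D. Chruściński, Phys. Rev. A **99**, 042105 (2019).

[8] J. Kołodyński, S. Rana and A. Streltsov, *Entanglement negativity as a universal non-Markovianity witness*, arXiv:1903.08663.

[9] Á. Rivas, *Unidirectional information flow and positive divisibility are nonequivalent notions of quantum Markovianity for noninvertible dynamics*, arXiv:2209.03584.

[10] F. Buscemi, Probl. Inf. Transm. **52**, 201 (2016).

[11] F. Buscemi and N. Datta, Phys. Rev. A **93**, 012101 (2016).

[12] M. Mosonyi, G. Bunth and P. Vrana, *Geometric relative entropies and barycentric Rényi divergences*, arXiv:2207.14282.

[13] M. Berta, O. Fawzi and M. Tomamichel, *On variational expressions for quantum relative entropies*, arXiv:1512.02615.

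[14] R. König, R. Renner and C. Schaffner, IEEE Trans. Inf. Theory **55**, 4337 (2009).

[15] H. Epstein, Commun. Math. Phys. **31**, 317 (1973).

[16] R. Bhatia, *Matrix Analysis* (Springer, 1997), Sec. V.4; F. Kubo and T. Ando, Math. Ann. **246**, 205 (1980).

## Appendix A: Proof of Theorem III.2

We may restrict $B$ to the support of $\mathcal N(\pi_S)$, since the restricted and original channels are degradations of each other. So assume $\mathcal N(\pi_S)\succ0$. Put $n=r+1$ and $N=n^2-1=r(r+2)$. The symbol $\mathcal K$ stands for either $\mathcal N$ or $\mathcal M$.

The first lemma starts from the usual separation argument for quantum Blackwell theorems [10].

**Lemma A.1 (A separating program).** *There are a traceless Hermitian $T\ne0$ on $C_0=\mathbb C^n$ and a full-rank state $J$ on $C_0S$, with $J_{C_0}=\pi_{C_0}$, such that*

$$w(\mathcal K)=\min\{\operatorname{Tr}Y:\ Y=Y^\dagger,\ \mathcal K(J)+T\otimes Y\succeq0\}$$

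*satisfies $w(\mathcal N)<w(\mathcal M)$.*

*Proof.* Let $R\cong B'$ and $|\Omega\rangle=\sum_i|ii\rangle$. The degradations of $\mathcal N$ with output $B'$ form a compact convex set that excludes $\mathcal M$. Hence some Hermitian $F$ on $RS$ satisfies

$$\langle\Omega|\mathcal M(F)|\Omega\rangle>\max_{\mathcal E}\langle\Omega|\mathcal E\mathcal N(F)|\Omega\rangle.$$

The duality of Ref. [14] states that

$$m(Z):=\min\{\operatorname{Tr}Y:I_R\otimes Y\succeq Z\}=\max_{\mathcal E}\langle\Omega|\mathcal E(Z)|\Omega\rangle,$$

where $\mathcal E$ ranges over channels from the second factor to $B'$. It extends from positive to Hermitian $Z$ by adding a multiple of the identity. Thus $m(\mathcal N(F))<m(\mathcal M(F))$.

Write $C_0=R\oplus\mathbb C$. For small $\varepsilon>0$, set

$$J'=I_{C_0}\otimes\pi_S-\varepsilon F\succ0,\qquad T'=I_R\oplus(-a),\qquad a=\operatorname{Tr}\big[(I_R-\varepsilon\operatorname{Tr}_SF)^{-1}\big].$$

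With $Y=\varepsilon\tilde Y-\mathcal K(\pi_S)$, the constraint $\mathcal K(J')+T'\otimes Y\succeq0$ reads

$$I_R\otimes\tilde Y\succeq\mathcal K(F),\qquad a\varepsilon\tilde Y\preceq(1+a)\,\mathcal K(\pi_S).$$

The feasible set is compact and contains $Y=0$. The minimum of $\operatorname{Tr}Y$ is at least $\varepsilon\,m(\mathcal K(F))-1$.

For $\mathcal K=\mathcal N$, equality holds when $\varepsilon$ is small. Indeed, $\mathcal N(\pi_S)\succ0$, so a fixed optimizer for $m(\mathcal N(F))$ then satisfies the second constraint. This gives the strict inequality.

Finally, conjugate $J'$ and $T'$ by $(nJ'_{C_0})^{-1/2}$ to obtain $J$ and $T$. The program is unchanged, the marginal becomes $\pi_{C_0}$, and the choice of $a$ gives $\operatorname{Tr}T=0$. ∎

Let $T^\perp$ be the real space of Hermitian operators $P$ on $C_0$ with $\operatorname{Tr}PT=0$. It has dimension $N$ and contains $I$.

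**Lemma A.2 (Null vectors).** *There are unit vectors $v_1,\dots,v_N$ whose projectors form a basis of $T^\perp$. Each $v_i$ belongs to an orthonormal basis in which $T$ has zero diagonal.*

*Proof.* A traceless Hermitian operator has zero diagonal in the Fourier transform of an eigenbasis. Apply this to $P^{1/2}TP^{1/2}$, where $P\in T^\perp$ is positive definite, and call the resulting basis $e_j$. Then

$$P=\sum_jP^{1/2}|e_j\rangle\langle e_j|P^{1/2}$$

is a sum of rank-one elements of $T^\perp$. The positive definite elements span $T^\perp$, so a basis of projectors can be extracted. The compression of $T$ to $v_i^\perp$ is again traceless, which gives the second claim. ∎

Consequently, a Hermitian $Z$ on $C_0$ and a second system satisfies

$$\langle v_i|Z|v_i\rangle=0\ \text{ for all }i\quad\Longleftrightarrow\quad Z=T\otimes Y\ \text{ for some Hermitian }Y.\tag{A.1}$$

**Lemma A.3 (From dephasing constraints to a probe).** *Let $\mathcal P_1,\dots,\mathcal P_m$ be complete dephasings of $C$ in orthonormal bases, and let $K$ be Hermitian on $C$ with $\mathcal P_b(K)=0$ for all $b$. Let $\xi_b=\mathcal P_b(\xi_b)$ be full-rank states on $CS$ with marginal $\pi_C$. Define*

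$$v(\mathcal K)=\min\{\operatorname{Tr}K\sigma:\ \sigma\text{ a state},\ \mathcal P_b(\sigma)=\mathcal K(\xi_b)\text{ for all }b\}.$$

*If $v(\mathcal N)<v(\mathcal M)<\infty$, then Eq. (3.2) holds for a probe with $2m$ labels and full-rank separable outputs.*

*Proof.* Fix $v_0$ with $v(\mathcal N)<v_0<v(\mathcal M)$. On the compact set of states on $CB'$ with $\operatorname{Tr}K\sigma\le v_0$, the continuous function

$$\operatorname{pen}(\sigma)=\frac1{8m}\sum_b\Vert\mathcal P_b(\sigma)-\mathcal M(\xi_b)\Vert_1^2$$

is bounded away from zero. We can therefore fix $\delta>0$ so small that

$$\delta\operatorname{Tr}K\sigma+\operatorname{pen}(\sigma)\ge\delta v_0\quad\text{for every state }\sigma\text{ on }CB'.\tag{A.2}$$

Let $k=\dim C$. Let $G_b$ be diagonal in the $b$th basis, with eigenvalues $g_j=j-(k+1)/2$ for $j=1,\dots,k$. Define the probe by

$$H_{b,\pm}=\pm LG_b+\delta K,\qquad\rho_{b,\pm}=\rho[H_{b,\pm},\xi_b].$$

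These states have full rank. They are separable, because they arise from CQ states by filtering on $C$.

Now let $L\to\infty$. The spectrum of $G_b$ is simple, and $K$ has zero diagonal in its eigenbasis. By first-order perturbation theory, the eigenvalues of $H_{b,\pm}$ are $\pm Lg_j+O(1/L)$, and its eigenprojections converge to those of $G_b$. Since $\kappa(x)\to0$ as $|x|\to\infty$, and the $g_j$ are symmetric about zero,

$$\mathcal T_{H_{b,\pm}}\to\mathcal P_b,\qquad\log\operatorname{Tr}\xi_be^{-H_{b,\pm}}=c_L+o(1),\qquad c_L:=\log\frac1k\sum_je^{Lg_j}.$$

Let $\sigma^\star$ attain $v(\mathcal N)$. Then $\operatorname{Tr}\sigma^\star G_b=\operatorname{Tr}\pi_CG_b=0$, and $\mathcal T_{H_{b,\pm}}(\sigma^\star)\to\mathcal N(\xi_b)\succ0$. Equation (2.6) therefore applies to every label with $c=1+o(1)$. It gives

$$U^M(\mathcal N\circ\mathcal W)\le\max_{b,\pm}D_M(\sigma^\star\Vert\mathcal N(\rho_{b,\pm}))\le c_L+\delta\,v(\mathcal N)+o(1).$$

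For $\mathcal M$, average Eq. (2.5) over the $2m$ labels. The terms $\pm LG_b$ cancel, and the convergence of $\mathcal T_{H_{b,\pm}}$ is uniform over states. By Eq. (A.2),

$$U^M(u,\mathcal M\circ\mathcal W)\ge c_L+\delta v_0-o(1).$$

Taking $L$ large proves the lemma. ∎

*Proof of Theorem III.2(2).* Take $C=C_0$ and $K=T$. Use the $N$ bases of Lemma A.2, and put $\xi_b=\mathcal P_b(J)$. By Eq. (A.1), the feasible states in Lemma A.3 are exactly the positive operators $\mathcal K(J)+T\otimes Y$. Hence $v(\mathcal K)=\operatorname{Tr}(T^2)\,w(\mathcal K)$, and Lemmas A.1 and A.3 apply. ∎

*Proof of Theorem III.2(1).* Take $C=\mathbb C^N$ with its standard dephasing $\mathcal P$, and define

$$\iota=\sqrt{n/N}\,\sum_i|i\rangle\langle v_i|:\ C_0\to C,\qquad\xi=\mathcal P(\iota J\iota^\dagger).$$

The map $\iota$ is injective, because $I$ lies in the span of the projectors $|v_i\rangle\langle v_i|$. The operator $\xi$ is a full-rank state with marginal $\pi_C$. Choose a Hermitian $K_0$ with $\iota^\dagger K_0\iota=T$, and let $Q$ project onto the orthogonal complement of the range of $\iota$.

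By Eq. (A.1), the states with $\mathcal P(\sigma)=\mathcal K(\xi)$ and $\operatorname{Tr}Q\sigma=0$ are exactly

$$\sigma=\iota\big(\mathcal K(J)+T\otimes Y\big)\iota^\dagger\quad\text{with}\quad\mathcal K(J)+T\otimes Y\succeq0.$$

On them, $\operatorname{Tr}K_0\sigma=\operatorname{Tr}(T^2)\operatorname{Tr}Y$. It follows that

$$\lim_{\mu\to\infty}\min\{\operatorname{Tr}(K_0+\mu Q)\sigma:\ \sigma\text{ a state},\ \mathcal P(\sigma)=\mathcal K(\xi)\}=\operatorname{Tr}(T^2)\,w(\mathcal K).$$

Indeed, the minima never exceed the right-hand side. So every limit point of minimizers has $\operatorname{Tr}Q\sigma=0$, which gives the reverse inequality.

Fix $\mu$ so large that the minimum for $\mathcal M$ exceeds the one for $\mathcal N$. Let $K$ be $K_0+\mu Q$ with its diagonal removed. This shifts both minima by the same constant, since every feasible state has $\mathcal P(\sigma_C)=\pi_C$. Lemma A.3 with $m=1$ completes the proof. ∎

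## Appendix B: Proof of Theorem IV.1

Both $\varepsilon$ and $-\lambda\varepsilon$ lie in $[-1/(d^2-1),1]$, so $\mathcal N$ and $\mathcal M$ are channels. The only possible intermediate map is $\mathcal M\mathcal N^{-1}=\Theta_{-\lambda}$. It is not a channel, because $\lambda>1/(d^2-1)$.

For $Z\succeq0$ on $E\otimes S$, the Cauchy–Schwarz inequality applied to Schmidt decompositions gives

$$Z\preceq k\,Z_E\otimes I=kd\,\Theta_0(Z),\qquad k=\min\{\dim E,d\}.\tag{B.1}$$

*Proof of claim 2.* If $\dim C\le d-1$, Eq. (B.1) shows that $\Theta_{-\lambda}=(1+\lambda)\Theta_0-\lambda\,\mathrm{id}$ is positive and trace preserving on $CS$. Its adjoint maps POVMs to POVMs, so it does not increase $D_M$. Applying it to an optimal $\sigma$ in Eq. (2.2) proves the claim. ∎

*Proof of claim 1.* Let $\omega=\mathcal N(\rho)$, let $\tau=\rho_A\otimes\sigma$ be optimal for $\omega$, and put $\omega_0=\rho_A\otimes\pi_S$. Then $\Theta_0(\tau)=\Theta_0(\omega)=\omega_0$. We have $\tau\preceq d\,\omega_0$, and Eq. (B.1) gives $\omega\preceq2\omega_0$. Both are therefore at most $\omega_0/\lambda$.

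The operator $\Theta_{-\lambda}(\tau)=\rho_A\otimes\Theta_{-\lambda}(\sigma)$ is an admissible reference state for $\Theta_{-\lambda}(\omega)=\mathcal M(\rho)$.

Fix a POVM. Let $P,Q,Q_0$ be the outcome distributions of $\tau,\omega,\omega_0$, and use primes for the distributions after $\Theta_{-\lambda}$. With $m_t=tP+(1-t)Q$, Taylor's formula gives

$$D_{\rm KL}(P\Vert Q)=\int_0^1(1-t)\sum_{y:\,P(y)\ne Q(y)}\frac{(P(y)-Q(y))^2}{m_t(y)}\,dt.$$

Here $P'-Q'=-\lambda(P-Q)$. Since $Q_0\ge\lambda m_t$, we also have

$$m_t'=(1+\lambda)Q_0-\lambda m_t\ge\lambda^2m_t.$$

Hence $D_{\rm KL}(P'\Vert Q')\le D_{\rm KL}(P\Vert Q)$. Taking the supremum over POVMs proves the claim. ∎

*Proof of claim 3.* Restrict $A$ to the support of $\rho_A$. It suffices to treat $\rho\succ0$. To see this, mix $\rho$ with $\rho_A\otimes\pi_{CS}$ with weight $\eta$. By operator monotonicity of the logarithm, each value of $U$ increases by at most $-\log(1-\eta)$. Lower semicontinuity then gives convergence as $\eta\to0$.

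Put $s_0=-1/(d^2-1)$ and $\rho_s=\Theta_s(\rho)$, so that $\rho_s\succ0$ on $[s_0,1]$. Define

$$\Psi(X)=\operatorname{Tr}\exp\operatorname{Tr}_A[(\rho_A\otimes I)\log X].$$

By Eq. (2.3), we must show that $\Psi(\rho_{-\lambda\varepsilon})\ge\Psi(\rho_\varepsilon)$.

We use Epstein's method [15]. If $\operatorname{Im}\zeta>0$, the operator $X=\rho_{s_0}+\zeta\rho_1$ has positive definite imaginary part. Its principal logarithm therefore satisfies $0\prec\operatorname{Im}\log X\prec\pi I$. The unital positive map $\operatorname{Tr}_A[(\rho_A\otimes I)\,\cdot\,]$ preserves these inequalities, so the eigenvalues of the exponent lie in the strip $0<\operatorname{Im}z<\pi$. Thus $f(\zeta)=\Psi(\rho_{s_0}+\zeta\rho_1)$ maps the upper half-plane into itself.

A positive function on $(0,\infty)$ with such an analytic continuation has the Löwner representation [16]

$$f(\zeta)=\int_{[0,1]}\frac{\zeta}{1-\theta+\theta\zeta}\,d\mu(\theta),$$

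where $\mu$ is a finite positive measure.

Write $\rho_s=a\rho_{s_0}+b\rho_1$, with $a=(1-s)/(1-s_0)$ and $b=1-a$. Since $\Psi$ is homogeneous of degree one,

$$\Psi(\rho_s)=\int h_\theta(s)\,d\mu(\theta),\qquad h_\theta=\frac{ab}{\ell_\theta},\qquad\ell_\theta=(1-\theta)a+\theta b.$$

On $(s_0,1)$, the function $\ell_\theta$ is affine and positive. The function $h_\theta$ is a weighted harmonic mean of affine functions, so it is concave. Its numerator is quadratic, and therefore

$$h_\theta(s)=h_\theta(0)+s\,h_\theta'(0)-\frac{c_\theta s^2}{\ell_\theta(s)},\qquad c_\theta\ge0.$$

Data processing under $\Theta_0$ shows that $\Psi(\rho_s)$ is maximal at $s=0$. The linear terms thus integrate to zero, and

$$\Psi(\rho_0)-\Psi(\rho_s)=\int\frac{c_\theta s^2}{\ell_\theta(s)}\,d\mu(\theta).$$

Finally, $\ell_\theta(-\varepsilon)\ge0$ and $\lambda\le1/2$ give

$$\ell_\theta(-\lambda\varepsilon)\ge\frac{1-\lambda}2\,\ell_\theta(\varepsilon)\ge\lambda^2\ell_\theta(\varepsilon).$$

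So the integrand at $s=-\lambda\varepsilon$ is at most its value at $s=\varepsilon$. ∎

## Appendix C: Proof of Theorem IV.2

**The channel $\mathcal M$ is not a degradation.** Equation (4.1) gives

$$\sum_{j,x,y}xy\,\mathcal M(j,y\,|\,j,x)=2gq.$$

A degrading channel would induce a stochastic matrix $\mathcal E$. The same sum would then equal

$$\frac q4\sum_s\sum_{j,y}s_jy\,\mathcal E(j,y\,|\,s)\le2q,$$

which contradicts $g>1$.

**Reduction of the norm inequality.** Let $Z_{j,x}$ be the diagonal blocks of $Z$ with respect to $S$. Put $M_0=\sum_{j,x}Z_{j,x}$ and $M_i=Z_{i,+}-Z_{i,-}$. With $\mathbb E$ denoting the uniform average over $s\in\{\pm1\}^3$,

$$\Vert\mathcal N(Z)\Vert_1=(1-q)\Vert M_0\Vert_1+q\,\mathbb E\Big\Vert M_0+\sum_is_iM_i\Big\Vert_1,\qquad\Vert\mathcal M(Z)\Vert_1=\frac16\sum_{i,y}\Vert M_0+gq\,yM_i\Vert_1.$$

Let $O_0$ and $O_{i,y}$ be the signs of $M_0$ and $M_0+gq\,yM_i$, with $\operatorname{sgn}0=1$. These are Hermitian unitaries. Define

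$$A_i=\frac{O_{i,+}-O_{i,-}}2,\qquad\Delta=\frac16\sum_{i,y}(O_{i,y}-O_0),\qquad\Gamma=\frac16\sum_{i,y}(O_{i,y}-O_0)^2,\qquad\eta=-\operatorname{Tr}M_0\Delta.$$

Then $\Gamma=-(O_0\Delta+\Delta O_0)$, so $\operatorname{Tr}|M_0|\Gamma=2\eta\ge0$. Moreover,

$$\Vert\mathcal M(Z)\Vert_1=\Vert M_0\Vert_1-\eta+\frac{gq}3\sum_i\operatorname{Tr}A_iM_i.\tag{C.1}$$

We will construct Hermitian contractions $O(s)$ such that

$$\mathbb E\,s_iO(s)=\frac g3A_i,\qquad\operatorname{Tr}\big[M_0\,\mathbb E\,O(s)\big]\ge\Vert M_0\Vert_1-205\,\eta.\tag{C.2}$$

Testing $M_0+\sum_is_iM_i$ against $O(s)$ then gives

$$\Vert\mathcal N(Z)\Vert_1\ge\Vert M_0\Vert_1-205\,q\eta+\frac{gq}3\sum_i\operatorname{Tr}A_iM_i.$$

Since $205q\le1$, comparison with Eq. (C.1) proves the theorem.

**Two partial solutions.** Put

$$X=\frac g3\sum_is_iA_i,\qquad O'=\frac13\sum_iO_{i,s_i},\qquad T=gO'-(g-1)O_0=O_0+g\Delta+X.$$

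Operator convexity of the square gives

$$X^2\preceq g^2\Gamma,\qquad\Delta^2\preceq\Gamma,\qquad(O'-O_0)^2\preceq2\Gamma.$$

We also have $T^2=gO'^2-(g-1)I+g(g-1)(O'-O_0)^2$, and $O'$ is a contraction. Hence

$$\pm T\preceq\tfrac12(I+T^2)\preceq I+\Gamma.$$

So $T$ has the required coefficients of $s_i$, and it is nearly a contraction where $\Gamma$ is small.

Where $\Gamma$ is large, we use an operator version of the classical imaginary Riesz product,

$$\tilde X=\frac{g\sqrt2}3\operatorname{Im}\prod_{j=1}^3\Big(I+\frac{\mathrm i}{\sqrt2}\,s_jA_j\Big),\qquad\operatorname{Im}P:=\frac{P-P^\dagger}{2\mathrm i}.$$

Expanding the product gives $\mathbb E\tilde X=0$ and $\mathbb E\,s_i\tilde X=\frac g3A_i$. Each factor has norm at most $\sqrt{3/2}$, so $\Vert\tilde X\Vert\le g\sqrt3/2\le24/25$.

**Combining them.** Let $a=(I+16\Gamma)^{-1}$ and $b=I-a=16\Gamma a$. Define

$$O(s)=aTa+aXb+bXa+b\tilde Xb.$$

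Since $a+b=I$, the first identity in Eq. (C.2) holds. The cross terms satisfy

$$\pm(aXb+bXa)\preceq25\,aX^2a+\tfrac1{25}b^2\preceq31\,a\Gamma a+\tfrac1{25}b^2.$$

Therefore

$$\pm O(s)\preceq a^2+32\,a\Gamma a+b^2=a^2+2ab+b^2=I,$$

and $O(s)$ is a contraction.

It remains to estimate $\mathbb E\,O(s)=aO_0a+g\,a\Delta a$. We use $0\preceq b^2\preceq b\preceq16\Gamma$, and the fact that $\pm Y\preceq Y'$ implies $|\operatorname{Tr}M_0Y|\le\operatorname{Tr}|M_0|Y'$. First,

$$\operatorname{Tr}M_0aO_0a=\Vert M_0\Vert_1-2\operatorname{Tr}|M_0|b+\operatorname{Tr}M_0bO_0b\ \ge\ \Vert M_0\Vert_1-96\,\eta.$$

Second, $\Vert\Delta\Vert\le2$ gives

$$\pm(a\Delta a-\Delta)=\pm(b\Delta b-b\Delta-\Delta b)\preceq3b^2+\Delta^2\preceq49\,\Gamma,$$

so $\operatorname{Tr}M_0a\Delta a\ge-99\,\eta$. Since $96+99g<205$, the inequality in Eq. (C.2) follows. ∎
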